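# The Price of Adaptivity in Provably Robust Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy smoothing (Kumar, Levine and Feizi, 2022) certifies the reward of an RL agent against an adversary that spreads an $\ell_2$ budget adaptively over an episode. For that certificate, adaptivity costs nothing. We ask what it takes to obtain the *best* guarantee that any policy can offer, and find that here adaptivity has a price, which we determine. Let $n$ be the size of a tabular environment and $\beta$ the budget in units of the environment's resolution. At small constant accuracy, an optimally robust policy takes time $n^{\Theta(\beta^2\log n)}$ to compute and $\Theta(\beta^2\log^2 n)$ bits of memory to run. The time lower bound assumes the Exponential Time Hypothesis. The memory lower bound is unconditional. If the same budget is divided among the time-steps by a known schedule, time $n^{O(\beta^2)}$ and $O(\beta^2\log n)$ bits suffice. Our main construction shows that the threat of one short attack can force an agent to stay consistent for much longer than the attack lasts. The matching algorithm allows every observation to be perturbed, in any dimension. It extends, in quasi-polynomial time, to observable POMDPs.

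## 1 Introduction

An attacker who tampers with the observations of a reinforcement learning (RL) agent can wait for the moment when a perturbation does the most harm. Kumar et al. (2022) modeled this by giving the attacker one budget $B$ for the whole episode. They proved that a policy that succeeds with probability $p$ under Gaussian observation noise of variance $\sigma^2$ still succeeds under attack with probability at least $\Phi(\Phi^{-1}(p)-B/\sigma)$. Their stated goal was to design policies with a guaranteed reward. We study the optimization form of that goal: finding the policy with the largest guarantee.

**Problem setup.** An environment has a finite state set $S$, finite action sets $A_t$, a horizon $T$, an initial distribution, transitions $P_t(s,a)$, and an observation map $o:S\to\mathbb R^d$. Its rewards $r_t(s,a)\ge0$ satisfy $\sum_t\max r_t\le1$. This covers success probabilities, average rewards and normalized discounted rewards.

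At step $t$ the agent sees only $y_t=o(s_t)+\epsilon_t$. The adversary knows the policy, and chooses $\epsilon_t$ knowing $s_t$ and all earlier states, observations and actions. It must keep $\sum_t\|\epsilon_t\|^2\le B^2$. Define
$$V_B(\pi)=\inf_{\epsilon}\ \mathbb E\sum_{t=1}^T r_t(s_t,a_t),\qquad V_B^*=\sup_\pi V_B(\pi),$$
where $\pi$ ranges over all randomized, history-dependent policies.

**Objective.** An *$\alpha$-optimal defense* is a policy $\pi$ together with a certificate $v$ such that
$$V_B(\pi)\ \ge\ v\ \ge\ V^*_{(1+\alpha)B}-\alpha. \tag{1}$$
We then also call $\pi$ an $\alpha$-optimal policy.

Smoothing can be far from this goal. Suppose the agent must repeat a fresh random bit, observed as $0$ or $1$, at every step. It wins with probability $0.99$ if it makes at most four mistakes, and loses otherwise. Thresholding at $1/2$ gives $V_1^*=0.99$. A smoothing certificate above $0.01$ needs $1/\sigma<2\Phi^{-1}(0.99)$. At that noise level every step is wrong with conditional probability above $0.01$, so $p\to0$ as $T$ grows.

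**Scheduled vs. adaptive budgets.** Step-wise models such as that of Zhang et al. (2020) fix the radius of each step in advance. Call an adversary *scheduled* if it must obey $\|\epsilon_t\|\le b_t$ for known radii with $\sum_t b_t^2\le B^2$. The adaptive Neyman-Pearson lemma gives the same certificate against scheduled and adaptive adversaries. We show that defending optimally against them has different complexity.

**Technical contributions.** Let $n$ be the input size and $\beta\approx B/\Delta$, where $\Delta$ is the resolution defined in Section 3. For every small constant $\alpha$ we prove the following worst-case bounds.

| Adversary | Time to compute a defense | Bits of memory to run it |
|---|---|---|
| Scheduled | $n^{O(\beta^2)}$ | $O(\beta^2\log n)$ |
| Adaptive | $n^{\Theta(\beta^2\log n)}$ | $\Theta(\beta^2\log^2 n)$ |

Our main contribution is the pair of lower bounds in the second row (Theorem 1). Under the Exponential Time Hypothesis, they rule out a polynomial-time approximation scheme even for a constant budget. The difficulty is that such an adversary can hide the state for only $O(1)$ steps in the entire episode. The usual hardness proofs for partially observable problems rely on a long-lived secret, and there is none here.

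We match both lower bounds (Theorem 2), prove the first row (Theorem 3), and extend the algorithm to partially observable environments (Theorem 4). These are complexity results for known tabular models. We do not claim that the algorithms are practical or that the dependence on $\alpha$ is optimal.

## 2 Prior Work

**Adversarial RL.** Lin et al. (2017) demonstrated attacks that concentrate on a few critical steps. Zhang et al. (2020) formalized observation attacks with step-wise constraints. McMahan et al. (2024) expressed optimal defense as a partially observable game. They showed that approximate defense is NP-hard in general, and gave efficient algorithms when observation attacks are excluded. Kaplowitz et al. (2026) compute approximate equilibria with history-dependent policies. Our question is how the complexity depends on an episodic budget.

**Robust RL.** Policy smoothing has been followed by other reward certificates (Wu et al., 2022; Mu et al., 2024) and by training that enlarges the certified radius (Wang et al., 2025). These methods do not compare their guarantee with the best achievable one. Mannor et al. (2012) study episodic budgets on model parameters, with the state fully observed.

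**Planning under Partial Observability.** The closest result in form is due to Golowich et al. (2022). They give quasi-polynomial upper and lower bounds for observable POMDPs, with no adversary. Horák et al. (2020) solve general one-sided partially observable games. Chatterjee et al. (2026) approximate the values of hidden games under a Doeblin condition. We assume no mixing.

**Borrowed Techniques.** Our lower bound uses line-versus-point comparisons (Rubinfeld and Sudan, 1996) and fingerprinting by a verifier with little memory (Condon and Lipton, 1989). Like Golowich et al., we repeat a gadget until a rare event occurs. Our upper bound uses ideas from core-sets (Bădoiu and Clarkson, 2003), the shifting technique (Baker, 1994), and recursion on promised values (Abreu et al., 1990; Burch et al., 2014).

## 3 Preliminaries and Notations

All data are rational and listed explicitly, and $n$ is their total bit length. We assume $B>0$ and $0<\alpha\le1$.

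The squared Hellinger distance is $H^2(P,P')=1-\sum_x\sqrt{P(x)P'(x)}$. Total variation distance is at most $\sqrt2H$. An environment has *resolution* $\Delta$ if
$$H\big(P_t(s,a),P_t(s',a)\big)\le\|o(s)-o(s')\|/\Delta\qquad\text{for all }t,s,s',a. \tag{2}$$
This holds for arbitrary dynamics when the observations of distinct states are at least $\Delta$ apart. It also holds, with $\Delta=\sqrt8\,\sigma/\Lambda$, for any discretization of $\Lambda$-Lipschitz dynamics with process noise $\mathcal N(0,\sigma^2I)$. In that case the grid may be so fine that the adversary can misreport the state at every step. We let $\beta\ge B/\Delta$ be a given positive integer.

A *view* is a sequence of the agent's observations and actions. We describe a policy by the conditional law of its next action given its view. A policy uses $M$ *bits of memory* if it can be run with an internal state in $\{0,1\}^M$. Its action and next internal state are drawn from a law depending only on $t$, $y_t$ and the current internal state.

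The Exponential Time Hypothesis (ETH) states that, for some $\delta>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{\delta N})$ (Impagliazzo and Paturi, 2001). Randomized ETH says the same of bounded-error algorithms. We also use the fact that a finite zero-sum game with perfect recall can be solved exactly in time polynomial in the description of its tree (Koller and Megiddo, 1992).

## 4 Optimally Robust RL

### 4.1 Lower Bounds against Adaptive Adversaries

We build an environment that repeatedly questions the agent about a long string. The adversary can secretly turn one short stretch of this questioning into a graded audit. All proofs are in the appendix.

**Encoding.** Fix integers $m$ and $\beta$ with $7\le\beta\le2^{m/2}$, and let $\kappa=\lfloor\beta^2/10\rfloor$. For $i\le m$ and $j\le\kappa$ we choose points $\xi_{ij}\in\mathbb F^k$ and polynomials $\chi_{ij}$ of degree at most $D$. Each $\chi_{ij}$ equals $1$ at $\xi_{ij}$ and $0$ at the other chosen points. Here $\mathbb F$ is a prime field of size $q\in(200D,400D]$.

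- If $\kappa\le9m$, take $k=m+\kappa$, $D=2$, $\chi_{ij}(z)=z_iz_{m+j}$ and $\xi_{ij}=e_i+e_{m+j}$.
- Otherwise take $k=2$, $D=2(\lceil\sqrt{\kappa m}\rceil-1)$, and the Lagrange polynomials of a square grid of side $\lceil\sqrt{\kappa m}\rceil$.

In both cases $D\le\kappa-1$ and $q^k=2^{O(m)}$. Let $\Sigma=\mathbb F^{\lceil m/\log_2q\rceil}$, and fix an efficiently computable surjection $\Sigma\to\{0,1\}^m$. *Blocks* $x_{ij}\in\Sigma$ then encode an assignment to $\kappa m^2$ Boolean variables. For $1\le i\le m+1$ put
$$f_i=\sum_{i'<i}\sum_{j\le\kappa}\chi_{i'j}\,x_{i'j}:\ \mathbb F^k\to\Sigma .$$
Thus $f_1=0$ and $f_{m+1}(\xi_{ij})=x_{ij}$. A *line* is a map $\ell(\lambda)=z+\lambda u$ with $z,u\in\mathbb F^k$.

**Regular play.** Let $\psi$ be a 3-CNF on these variables. The environment $\mathcal M_\psi$ runs $R$ rounds, each with its own blocks. A round has stages $i=1,\dots,m+1$, and each stage consists of the following steps.

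1. A *gate*, with actions $\{+,-\}$. With probability $1/2$ the gate is *neutral*. Otherwise it is an *offer* $(\tau,\varsigma)$, with a uniform sign $\varsigma$ and a uniform entry $\tau$ of the stage's list of $W$ tests. Playing $-\varsigma$ at this offer starts an audit with test $\tau$. In all other cases regular play continues.
2. A *question*, which is a uniform point $z\in\mathbb F^k$. The action is ignored. We call it *correct* if it equals $f_i(z)$.
3. $\kappa$ *write* steps, whose actions are the blocks $x_{i1},\dots,x_{i\kappa}$. Those of stage $m+1$ are unused.

Outside gates the action set is $\Sigma$. Regular states do not store the blocks.

**Audits.** An audit runs a short script and computes a score. Its random choices are made after it starts. A *point query* is one step that imitates a question and receives an answer $a$. A *line query* displays $\ell$ for $D+1$ steps, and reads the actions as the coefficients of a polynomial $g:\mathbb F\to\Sigma$. The tests are listed below, for all lines $\ell$, all $\lambda\in\mathbb F$ and all $v,v'\in\Sigma$.

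- *Agreement* $(\ell,\lambda,v)$, at every stage. With probability $1/2$, query the point $\ell(\lambda)$ and score $\mathbf 1[a\ne v]$. Otherwise query the line and score $\mathbf 1[g(\lambda)=v]$.
- *Carry* $(\ell,v,v')$, at stages $i\le m$. With probability $1/2$, query the line and score $\mathbf 1[(g(0),g(1))\ne(v,v')]$. Otherwise imitate regular play for $\kappa+3$ steps: question $\ell(0)$, the writes, a neutral gate, and question $\ell(1)$ of stage $i+1$. Score $1$ if the two answers are $v$ and $v'+\sum_j\chi_{ij}(\ell(1))x_{ij}$, and $0$ otherwise.
- *Start*, at stage $1$. Query a uniform point and score $\frac12\mathbf 1[a=0]$.
- *Clause*, at stage $m+1$, one for each clause of $\psi$. Pick one of its three literals uniformly, say in block $(i,j)$. Query the line $\xi_{ij}+\lambda u$ with $u$ uniform. Score $1$ if $g(0)$ makes the literal true, and $1/4$ otherwise.

We repeat entries so that all lists have the same length $W=2^{O(m)}$, and set $R=40W\cdot4^{m+1}$.

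The script is followed by a *lock* with a uniform key in $\{1,2,3,4\}$, where the action is read as a guess of the key. The environment then enters an absorbing state. Its payoff is the score if the guess is right, and $0$ otherwise. An episode with no audit pays $1/2$. The payoff is delivered at time $T=R(m+1)(\kappa+2)+1$.

**Observations.** Each state has a *label*. It records the kind of step, the position in the round, and the displayed point or line. Locks and absorbing states are labeled by their kind and their score or payoff. An offer has the label of the neutral gate, and an imitated step has the label of the step it imitates.

Take mutually orthonormal vectors: one for each label, one for each state, one for each key, and one more, $e_0$. Set
$$o(s)=3\beta\,e_{\mathrm{label}(s)}+\begin{cases}0.9\beta\varsigma\,e_0+e_s&s\text{ an offer with sign }\varsigma,\\ e_s&s\text{ a script state},\\ 0.9\beta\,e_{\mathrm{key}}&s\text{ a lock},\\ 0&\text{otherwise.}\end{cases}$$
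To *mask* a state is to display only its first term. Distinct states are at distance at least $1$, so (2) holds with $\Delta=1$. We take $B=\beta$.

A script state stores its test, its random choices, its position, a flag and $O(1)$ elements of $\Sigma$. The environment therefore has size $2^{\Theta(m)}$ and can be built in time $2^{O(m)}$.

The environment $\mathcal M_{\rm mem}$ differs in two ways. It has no clause tests, and each block is drawn uniformly by the environment and shown in the label of its write step.

**Lemma 1 (Honest Play).** *In $\mathcal M_{\rm mem}$, and in $\mathcal M_\psi$ when $\psi$ is satisfiable, $V^*_{1.1\beta}\ge1/2$.*

For the converse, fix any policy $\pi$. Let $Q$ be the law of its view when nothing is perturbed and audits are disabled. A *checkpoint* is a view that ends with the action at a neutral gate. Its *accuracy* $\mathrm{acc}(h)$ is the probability that the next question is answered correctly. It *fails* if some test of its stage, run from $h$ with the script masked, has expected score below $1/2-\zeta$, where $\zeta=10^{-3}$.

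**Lemma 2 (Accuracy Propagates).** *Let $h$ be a checkpoint of stage $i$ that does not fail.*

*(a) If $i=1$, then $\mathrm{acc}(h)\ge0.9$.*

*(b) Suppose $i\le m$ and $\mathrm{acc}(h)\ge0.9$. Given that the next gate is neutral, the next checkpoint has accuracy at least $0.9$ with probability at least $0.8$.*

*(c) In $\mathcal M_\psi$, if $i=m+1$ and $\mathrm{acc}(h)\ge0.9$, then the blocks of the round satisfy $\psi$.*

Part (b) is the key step. Each test tolerates a constant error, so one might expect the agent to drift to a different string within $O(1)$ stages. It cannot do so reliably, because conditioning on one correct answer restores the accuracy. Errors do not accumulate. We only lose a constant factor in probability per stage, and an adaptive adversary can wait for an event of probability $2^{-O(m)}$.

Call a round *complete* if it has a checkpoint of stage $m+1$ that does not fail and has accuracy at least $0.9$.

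**Lemma 3 (Waiting Attack).** *If $Q(\text{some round is complete})\le1/50$, then $V_\beta(\pi)\le1/2-\zeta/72$.*

**Theorem 1 (Lower Bounds).** *Let $\alpha_0=10^{-5}$. The following hold for environments with $\Delta=1$ and $B=\beta$.*

*(a) Under ETH there is $c>0$ such that, for every integer $\beta\ge7$, no algorithm computes an $\alpha_0$-optimal defense in time $O(n^{c\beta^2\log n})$. Under randomized ETH, the same bound holds for merely playing one episode of an $\alpha_0$-optimal policy, given the environment as input.*

*(b) For all large $m$ and all integers $7\le\beta\le2^{m/2}$, there is an environment of size $n=2^{\Theta(m)}$ in which every $\alpha_0$-optimal policy uses $\Omega(\beta^2\log^2n)$ bits of memory.*

### 4.2 A Matching Defense

The defense occasionally acts as if its latest observation were true, at times the adversary cannot predict. To turn this into an algorithm we must also handle a continuum of observations and a hidden, real-valued remaining budget. Put
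$$\eta=1/\lceil6/\alpha\rceil,\qquad B_1=(1+\eta)B,\qquad B_2=(1+3\eta)B .$$

**Lemma 4 (Dimension-Free Rounding).** *There are an explicit set $Y\supseteq o(S)$ of size $(2|S|/\eta)^{O(1/\eta^2)}$ and a map $\rho:\mathbb R^d\to Y$ such that $\|\rho(y)-o(s)\|\le(1+\eta)\|y-o(s)\|$ for all $y$ and $s$.*

The error is relative, so it does not grow with the number of perturbed steps. From now on adversaries display points of $Y$.

After each action, toss a public coin that lands heads with probability $p=\eta^2/(18\beta^2)$. In the *real dynamics* the coin has no effect. In the *reset dynamics*, heads causes $s_{t+1}$ to be drawn from $P_t(\hat s_t,a_t)$, where $\hat s_t$ is a state whose observation is nearest to $y_t$. Policies may now depend on past coins. Let $J_b(\pi)$ and $J'_b(\pi)$ be the worst-case rewards in the real and reset dynamics against budget $b$. Adversaries respect their budget on every sequence of states, including impossible ones.

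**Lemma 5 (Resets Are Harmless).** *For every $\pi$ and every $b\le B_2$, we have $|J_b(\pi)-J'_b(\pi)|\le\eta$.*

After a reset, the only hidden quantity that still matters is the remaining budget. We replace it with a small counter. Let
$$K_0=\eta^{-3},\qquad K=(1+\eta)K_0,\qquad L=\lceil p^{-1}\ln(T/\eta)\rceil .$$
The game $G$ has the reset dynamics, and its adversary starts with $j=K$ tokens. Proposing $y$ in state $s$ has cost $c=K_0\|y-o(s)\|^2/B_1^2$. A charge $Z\in\{\lfloor c\rfloor,\lfloor c\rfloor+1\}$ with mean $c$ is drawn, and $j$ becomes $\max(j-Z,-1)$. The agent sees $y$ if the new $j$ is nonnegative, and $o(s)$ otherwise. Only the adversary sees $j$. The game ends early after $L$ consecutive tails. Let $J_G(\pi)$ be the worst-case reward in $G$.

**Lemma 6 (Tokens).** *For every $\pi$, we have $J'_{B_2}(\pi)-2\eta\le J_G(\pi)\le J'_{B_1}(\pi)+\eta$.*

**Lemma 7 (Promised Values).** *Let $X=(n|Y|)^{L}(1+T/\eta)^{K+2}$. In time $X^{O(1)}$ one can compute a policy $\hat\pi$ with $O(\log X)$ bits of memory, and a number $w$, such that $J_G(\hat\pi)\ge w\ge\sup_\pi J_G(\pi)-\eta$.*

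The policy remembers the last reset and its view since then. It also remembers one promised reward for each number of tokens the adversary might hold.

**Theorem 2 (Optimal Defense).** *Under (2), an $\alpha$-optimal defense can be computed deterministically in time*
$$(n/\alpha)^{O(\beta^2\alpha^{-4}\log(2T/\alpha))}.$$
*Its policy uses $O\big(\beta^2\alpha^{-4}\log(2T/\alpha)\log(n/\alpha)\big)$ bits of memory.*

For constant $\alpha\le\alpha_0$, this matches both parts of Theorem 1.

### 4.3 Scheduled Adversaries and Partial Observability

**Theorem 3 (Scheduled Budgets).** *Under (2), an $\alpha$-optimal defense against a scheduled adversary can be computed in time $(n/\alpha)^{O(\beta^2\alpha^{-4})}$. Its policy uses $O(\beta^2\alpha^{-4}\log(n/\alpha))$ bits of memory. Here the benchmark in (1) faces the radii $(1+\alpha)b_t$.*

The model of Kumar et al. also allows partial observability. We now drop (2) and let many states share an observation. Random observations can be folded into the state. The adversary still sees the full state.

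Let $w_t$ denote the last $\omega$ observation-action pairs up to time $t$. The environment has *forgetting time* $\omega$ if there are polynomial-time computable distributions $F_t(w_t)$ on $S$ with the following property. Take any $t>\omega$, any $(s_{t-\omega},a_{t-\omega})$, and any subsequent policy, with no attack. Then $(w_t,s_{t+1})$ is within total variation $1/T$ of $(w_t,s')$, where $s'\sim F_t(w_t)$.

**Theorem 4 (Partial Observability).** *Suppose the environment has forgetting time $\omega$, and distinct points of $o(S)$ are at least $B/\beta$ apart. Then an $\alpha$-optimal defense can be computed in time $(n/\alpha)^{O(\omega\beta^2\alpha^{-5}\log(2T/\alpha))}$.*

A POMDP is *$\gamma$-observable* if its observation kernels preserve at least a $\gamma$ fraction of the $\ell_1$ distance between any two beliefs. For such POMDPs, Golowich et al. (2022) compare the true Bayes filter with the filter started from the uniform prior. Under any policy, the two are within $(1-\Omega(\gamma^4))^t|S|$ in expected $\ell_1$ distance after $t$ steps. Hence $\omega=O(\gamma^{-4}\log n)$. So quasi-polynomial planning in observable POMDPs survives an adaptive attacker with bounded $\beta$.

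## 5 Conclusion

An adversary's freedom to time its attack does not weaken the policy smoothing certificate. It does change the cost of defending optimally. The running time goes from polynomial to quasi-polynomial, and the memory from $\log n$ to $\log^2n$ bits. Both bounds are tight in the budget and in the size of the environment. The optimal dependence on $\alpha$ remains open, as does the logarithmic gap in the exponent for observable POMDPs.

## References

- D. Abreu, D. Pearce, E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*, 1990.
- M. Bădoiu, K. Clarkson. Smaller core-sets for balls. *SODA*, 2003.
- B. Baker. Approximation algorithms for NP-complete problems on planar graphs. *JACM*, 1994.
- N. Burch, M. Johanson, M. Bowling. Solving imperfect information games using decomposition. *AAAI*, 2014.
- K. Chatterjee, D. Lurie, R. Saona, B. Ziliotto. Approximating the uniform value in hidden stochastic games with Doeblin condition. arXiv:2602.06480, 2026.
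- A. Condon, R. Lipton. On the complexity of space bounded interactive proofs. *FOCS*, 1989.
- N. Golowich, A. Moitra, D. Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735, 2022.
- K. Horák, B. Bošanský, V. Kovařík, C. Kiekintveld. Solving zero-sum one-sided partially observable stochastic games. arXiv:2010.11243, 2020.
- R. Impagliazzo, R. Paturi. On the complexity of k-SAT. *JCSS*, 2001.
- B. Kaplowitz et al. Epsilon-Nash equilibria in history-dependent SA-MDPs. arXiv:2609.18829, 2026.
- D. Koller, N. Megiddo. The complexity of two-person zero-sum games in extensive form. *Games and Economic Behavior*, 1992.
- A. Kumar, A. Levine, S. Feizi. Policy smoothing for provably robust reinforcement learning. *ICLR*, 2022.
- Y.-C. Lin et al. Tactics of adversarial attack on deep reinforcement learning agents. *IJCAI*, 2017.
- S. Mannor, O. Mebel, H. Xu. Lightning does not strike twice: Robust MDPs with coupled uncertainty. *ICML*, 2012.
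- J. McMahan, Y. Wu, X. Zhu, Q. Xie. Optimal attack and defense for reinforcement learning. *AAAI*, 2024.
- R. Mu et al. Reward certification for policy smoothed reinforcement learning. *AAAI*, 2024.
- R. Rubinfeld, M. Sudan. Robust characterizations of polynomials with applications to program testing. *SIAM J. Comput.*, 1996.
- D. Wang et al. CAMP in the Odyssey: Provably robust reinforcement learning with certified radius maximization. arXiv:2501.17667, 2025.
- F. Wu et al. CROP: Certifying robust policies for reinforcement learning through functional smoothing. *ICLR*, 2022.
- H. Zhang et al. Robust deep reinforcement learning against adversarial perturbations on state observations. *NeurIPS*, 2020.

## A Proof of Lemma 1

The policy reads the label from the largest label coordinate. This is always right, since $3\beta-1.1\beta>1.1\beta$. At a gate it plays $+$ exactly when the $e_0$ coordinate is nonnegative. At a lock it guesses the largest key coordinate. In $\mathcal M_\psi$ it writes a satisfying assignment in each round. At stage $i$ it answers a point $z$ with $f_i(z)$ and a line $\ell$ with $f_i\circ\ell$.

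An audit starts only if the adversary moves the $e_0$ coordinate by at least $0.9\beta$. The remaining squared budget is then at most $(1.21-0.81)\beta^2=0.4\beta^2$. Making a wrong key coordinate reach the right one costs at least $(0.9\beta)^2/2=0.405\beta^2$. So the key is always guessed correctly.

The answers do not depend on the perturbations, so the expected scores are as follows.

- In an agreement test, exactly one of the two branches scores $1$.
- In a carry test, the second branch scores $1$ if $(v,v')=(f_i(\ell(0)),f_i(\ell(1)))$. Otherwise the first branch does.
- The start test scores $1/2$.
- A clause test has expected score at least $\frac13+\frac23\cdot\frac14=\frac12$.

Every audit therefore pays at least $1/2$ in conditional expectation, and an episode without one pays $1/2$. ∎

## B Proof of Lemma 2

Part (a) follows from the start test, whose expected score is $\mathrm{acc}(h)/2$.

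For the other parts, note that a masked script shows only the displayed points or line. So the law of $g$ depends on $h$ and $\ell$, and not on the test. The agreement test with $v=f_i(\ell(\lambda))$ gives
$$\Pr[\text{the answer to }\ell(\lambda)\text{ is correct}]\le\Pr[g(\lambda)=f_i(\ell(\lambda))]+2\zeta .$$
Fix any base point $\ell(0)$. Average over a uniform direction and a uniform $\lambda\ne0$, so that $\ell(\lambda)$ is uniform. Distinct polynomials of degree at most $D$ agree at no more than $D$ values of $\lambda$. Hence, for every base point and a uniform direction,
$$\Pr[g=f_i\circ\ell]\ \ge\ \mathrm{acc}(h)-2\zeta-\frac D{q-1}\ \ge\ \mathrm{acc}(h)-0.007. \tag{3}$$

(b) Use the carry test with $v=f_i(\ell(0))$ and $v'=f_i(\ell(1))$. Its second branch scores $1$ exactly when both answers are correct, the second with respect to $f_{i+1}$. Since $h$ does not fail,
$$\Pr[\text{both correct}]\ge\Pr[g=f_i\circ\ell]-2\zeta .$$
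Average over all lines. Then $\ell(0)$ and $\ell(1)$ are independent and uniform. So the view in the second branch has law $Q$, conditioned on $h$ and on the next gate being neutral.

Let $h'$ be the next checkpoint, and let $C$ be the event that the first answer is correct. By (3), $\mathbb E[\mathbf 1_C\,\mathrm{acc}(h')]\ge\mathrm{acc}(h)-0.009$. Since $\Pr[C]=\mathrm{acc}(h)$,
$$\mathbb E[\mathbf 1_C(1-\mathrm{acc}(h'))]\le0.009 .$$
Markov's inequality gives $\Pr[C,\ \mathrm{acc}(h')<0.9]\le0.09$. Thus $\Pr[\mathrm{acc}(h')\ge0.9]\ge0.81$.

(c) Suppose the blocks violate a clause. By (3), its test receives $g(0)=x_{ij}$, and hence a false literal, with probability at least $0.89$. The expected score is at most $\frac14+\frac34(0.11)<\frac12-\zeta$. So $h$ fails, a contradiction. ∎

## C Proof of Lemma 3

**Opportunities are frequent.** Consider a view $h$ that ends just before a gate. Call it *exposed* if there is a sign $\varsigma(h)$ such that:

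- after $h$ and a neutral gate, the policy plays $\varsigma(h)$ with probability at least $1/4$; and
- the resulting checkpoint fails some test $\tau(h)$.

Fix these choices. The *matching offer* at $h$ is $(\tau(h),-\varsigma(h))$. It is drawn with probability $1/(4W)$.

Call a checkpoint *live* if its last action had conditional probability at least $1/4$, and it either belongs to stage $1$ or has accuracy at least $0.9$. A gate has two actions, so an action of probability below $1/4$ is taken with probability below $1/4$. Hence stage $1$ has a live checkpoint with probability at least $\frac12\cdot\frac34$.

If a live checkpoint fails, the view before its gate is exposed. If it does not fail and $i\le m$, then by Lemma 2 the next stage has a live checkpoint with probability at least $\frac12(0.8-\frac14)\ge\frac14$. If it does not fail and $i=m+1$, the round is complete. So, given any past, a round is complete or contains an exposed view with probability at least $4^{-(m+1)}$.

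The number of such rounds dominates a binomial variable with mean $40W$. By Chebyshev's inequality it is below $2W$ with probability at most $40W/(38W)^2<0.03$. By the hypothesis, there are then at least $2W$ exposed views with probability at least $0.95$.

Let $E$ be the event that the matching offer is drawn at one of the first $2W$ exposed views. Then
$$Q(E)\ge0.95-\big(1-\tfrac1{4W}\big)^{2W}\ge0.95-e^{-1/2}\ge\tfrac13 .$$

**The attack.** The adversary is *active* with probability $1/6$. If active, it *strikes* the first time that a matching offer is drawn at one of the first $2W$ exposed views, provided no audit has started. To strike, it masks the offer. If this starts an audit, it also masks the script. It does nothing afterwards. The squared cost is at most $0.81\beta^2+1+(\kappa+3)\le\beta^2$, using $\beta\ge7$.

If an audit starts with no earlier strike, the adversary masks the lock, whether active or not. This costs $0.81\beta^2$. It makes no other perturbation.

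**The payoff.** A *blunder* is playing the opposite sign at a visible offer. Let $b=Q(\text{some blunder occurs})$. The payoff differs from $1/2$ in only three cases.

1. *An audit starts with no strike.* This has probability at least $5b/6$. The key is hidden, so the conditional expected payoff is at most $1/4$.
2. *A strike starts an audit.* Until the first strike or blunder, play follows $Q$. So this has probability at least $\frac16(\frac13-b)\frac14$. The conditional expected payoff is at most $1/2-\zeta$.
3. *A strike misses and a later blunder starts an audit.* The payoff is at most $1$. To bound the probability, fix a view $h$ that ends at its first blunder. A missed strike can have occurred at no more than $2W$ of its gates. At such a gate, an event of probability $1/(4W)$ replaces a neutral gate, which has probability $1/2$. So $h$ occurs with a missed strike with probability at most $\frac16\cdot2W\cdot\frac1{2W}\,Q(h)$. Summing over $h$, this case has probability at most $b/6$.

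Therefore
$$V_\beta(\pi)-\frac12\ \le\ -\frac{5b}{24}-\frac\zeta{24}\Big(\frac13-b\Big)+\frac b{12}\ \le\ -\frac\zeta{72}.\qquad∎$$

## D Proof of Theorem 1

Note that $\alpha_0<\zeta/72$. By Lemmas 1 and 3, an $\alpha_0$-optimal policy for $\mathcal M_{\rm mem}$, or for $\mathcal M_\psi$ with $\psi$ satisfiable, has
$$Q(\text{some round is complete})>1/50. \tag{4}$$

(a) Given $\psi$ on $N$ variables with $N$ large, build $\mathcal M_\psi$ with $m=\lceil\sqrt{N/\kappa}\rceil$. If $\psi$ is satisfiable, the certificate in (1) is at least $1/2-\alpha_0$. If not, Lemma 2(c) shows that no round is ever complete. By Lemma 3 the certificate is then at most $1/2-\zeta/72$. So the certificate decides satisfiability.

We have $n\le2^{Cm}$ for an absolute constant $C$, and $\beta^2m^2\le20\kappa m^2\le80N$. Hence $n^{c\beta^2\log_2n}\le2^{80cC^2N}$. For a small $c$ independent of $\beta$, this contradicts ETH.

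If an algorithm only plays the policy, run it under $Q$, using default actions if it exceeds its time bound. Check the blocks of every round against $\psi$. By (4) and Lemma 2(c), this finds a satisfying assignment with probability above $1/50$ whenever one exists. A constant number of repetitions contradicts randomized ETH.

(b) Consider a policy for $\mathcal M_{\rm mem}$ with $M$ bits of memory, and fix a round. At its last question, each memory state defines a randomized rule for answering points.

Distinct block sequences give distinct polynomials $f_{m+1}$. By the Schwartz-Zippel lemma, these agree on at most a $D/q<1/200$ fraction of points. So each rule has accuracy at least $0.9$ for at most one block sequence.

The accuracy of a checkpoint is an average of the accuracies of these rules. The round can therefore be complete only if its blocks lie in a fixed set of size at most $2^M$. The blocks are uniform over at least $2^{\kappa m^2}$ sequences. By (4), $R\,2^{M-\kappa m^2}>1/50$. Thus $M\ge\kappa m^2-O(m)=\Omega(\beta^2\log^2n)$. ∎

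## E Proof of Lemma 4

A *move* replaces $x$ by $x+2^{-i}(o(s)-x)$, for a state $s$ and an integer $i\ge0$ with $2^{-i}\ge\eta^2/4$. Let $Y$ be the set of points reachable from $o(S)$ in at most $2/\eta^2$ moves. It has the stated size.

Given $y$, let $\delta$ be its distance to $o(S)$. If $\delta=0$, put $\rho(y)=y$. Otherwise start at a nearest point $x\in o(S)$. We maintain $\|x-y\|\le\delta$.

Suppose that for some $s$, the distances $a=\|x-o(s)\|$ and $b=\|y-o(s)\|$ satisfy $a>(1+\eta)b$. We have $b\ge\delta$ and $\eta b<a-b\le\delta$, so $\delta<a\le2\delta/\eta$. Choose $i$ with $h=2^{-i}a\in(\eta\delta/2,\eta\delta]$. Then $\eta^2/4\le2^{-i}\le1$, so this defines a move.

Its direction $u=(o(s)-x)/a$ satisfies $\langle y-x,u\rangle\ge a-b\ge\eta\delta$. The move therefore lowers $\|x-y\|^2$ by at least $2h\eta\delta-h^2\ge\frac34\eta^2\delta^2$. After at most $4/(3\eta^2)$ moves no such $s$ remains, and we put $\rho(y)=x$. ∎

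## F Proof of Lemma 5

Run the same policy and adversary in both dynamics, and fix their private randomness. Play is then determined by the sequence of states and coins. Given any prefix, the two laws of the next coin and state have squared Hellinger distance
$$p\,H^2\big(P_t(s_t,a_t),P_t(\hat s_t,a_t)\big)\le4p\,\|y_t-o(s_t)\|^2/\Delta^2 .$$
This uses (2) and $\|o(\hat s_t)-o(s_t)\|\le2\|y_t-o(s_t)\|$. Since $B_2\le\frac32B$, these quantities sum to at most $9p\beta^2=\eta^2/2$ along every sequence.

For a prefix $h$, let $\delta(h)$ be the largest remaining sum over all its continuations. Let $A(h)$ be $1-H^2$ for the two laws of the continuation. We claim that $A(h)\ge1-\delta(h)$. If the next step has squared distance $e\le\delta(h)$, backward induction gives
$$A(h)\ge(1-e)\big(1-(\delta(h)-e)\big)\ge1-\delta(h).$$
So the two laws of the play have $H^2\le\eta^2/2$, and total variation at most $\eta$. The total reward lies in $[0,1]$ on every sequence, so the expected rewards differ by at most $\eta$. Take the infimum over adversaries. ∎

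## G Proof of Lemma 6

The sums $\sum_t(Z_t-c_t)$ form a martingale whose increments have conditional variance at most $\min(c_t,1/4)$.

For the upper bound, run an adversary of budget $B_1$ in the reset dynamics, and draw the charges alongside. Then $\sum_tc_t\le K_0$. By Chebyshev's inequality, $\sum_tZ_t>K$ with probability at most $K_0/(\eta K_0)^2=\eta$. Outside this event the same adversary produces the same play in $G$, up to an early ending, which can only lower the reward.

For the lower bound, take any adversary in $G$ and remove the early ending. This changes the expected reward by at most $T(1-p)^L\le\eta$. Simulate this adversary, including its charges, in the reset dynamics. Stop perturbing at the first time $t_*$ at which $\sum_{t\le t_*}c_t>(1+3\eta)K_0$. The squared budget used is at most $(1+3\eta)B_1^2\le B_2^2$.

The two plays differ only if the proposal at $t_*$ is displayed in $G$. In that case $\sum_{t\le t_*}(Z_t-c_t)<-2\eta K_0$. The martingale stopped at $\min(t_*,T)$ has variance at most $(1+3\eta)K_0+\frac14\le4K_0$. By Chebyshev's inequality the plays differ with probability at most $\eta$. ∎

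## H Proof of Lemma 7

A *root* is a triple $x=(t,\hat s,a)$ with $1\le t<T$. It stands for the game just after a reset, with $s_{t+1}\sim P_t(\hat s,a)$. We add an initial root $x_0$ with $t=0$. The agent always knows the latest root. Let $J_x(\pi,j)$ be the worst-case remaining reward of $\pi$ from $x$ when the adversary holds $j$ tokens.

A *promise* is a function $u:\{-1,\dots,K\}\to\{0,\eta/T,2\eta/T,\dots,1\}$. We compute sets $U_x$ of promises by backward induction on $t$. For each root $x$ and promise $u$, consider the following zero-sum game.

1. The adversary secretly chooses $j$, and the agent pays $u(j)$.
2. The game $G$ is played from $x$, with $j$ tokens, until the next reset or the end. The agent collects the rewards.
3. If a reset leads to a root $x'$ with $j'$ tokens left, the agent chooses $u'\in U_{x'}$ using only its view, and receives $u'(j')$.

Put $u$ in $U_x$ if the value of this game is nonnegative, and store an optimal strategy. The zero promise always qualifies. There are $X^{O(1)}$ games. Each has perfect recall, at most $L$ steps, and size $X^{O(1)}$. The total time is therefore $X^{O(1)}$.

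*Promises are kept.* From $(x,u)$ with $u\in U_x$, follow the stored strategy, and then continue from the chosen $(x',u')$. Given the entire play up to a reset, what remains is the game from $x'$ with $j'$ tokens. By induction it yields at least $u'(j')$. So the policy yields at least $u(j)$ against every adversary with $j$ tokens. It stores only $x$, $u$ and at most $L$ steps of its view.

*No policy does much better.* We claim that for every policy $\pi$ from a root $x$ at time $t$, some $u\in U_x$ satisfies
$$u(j)\ge J_x(\pi,j)-(T-t)\eta/T\qquad\text{for all }j .$$
Play $\pi$ in step 2. At a reset with view $h$, use the induction hypothesis to choose a promise $u'$ for the continuation policy $\pi|h$.

The adversary knows $h$ and $j'$. So any strategy it uses in step 2 can be extended by a best response to $\pi|h$. It follows that steps 2 and 3 yield at least $J_x(\pi,j)-(T-t-1)\eta/T$ in expectation. They also yield at least $0$. Rounding the larger of these two bounds down to the grid gives the required $u\in U_x$.

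Finally, let $w=\max_{u\in U_{x_0}}u(K)$, and let $\hat\pi$ start from a maximizing promise. ∎

## I Proof of Theorem 2

The deployed policy $\pi$ applies $\rho$ to each observation, tosses the coins itself, and follows $\hat\pi$. After $L$ consecutive tails it plays arbitrarily. By Lemma 4, an attack of budget $B$ on $\pi$ induces a $Y$-valued attack of budget $B_1$ on $\hat\pi$. By Lemmas 5–7,
$$V_B(\pi)\ge J_{B_1}(\hat\pi)\ge J'_{B_1}(\hat\pi)-\eta\ge J_G(\hat\pi)-2\eta\ge w-2\eta=:v .$$

Now take any policy $\pi'$ for the original problem. It ignores the coins, so an adversary in the real dynamics could toss them itself. Hence $J_{B_2}(\pi')\ge V_{B_2}(\pi')$. The same lemmas give
$$w\ge J_G(\pi')-\eta\ge J'_{B_2}(\pi')-3\eta\ge V_{B_2}(\pi')-4\eta .$$
So $v\ge V^*_{B_2}-6\eta\ge V^*_{(1+\alpha)B}-\alpha$.

The time and memory bounds follow from Lemma 7, because $L=O(\beta^2\eta^{-2}\log(T/\eta))$, $\log|Y|=O(\eta^{-2}\log(n/\eta))$ and $K=O(\eta^{-3})$. ∎

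## J Proof of Theorem 3

Let $L=18\beta^2/\eta^2$. Some residue class of times modulo $L$ has $\sum b_t^2\le B^2/L$. Reset at exactly those times, and consider $Y$-valued adversaries with radii $(1+\eta)b_t$.

The Hellinger sum in Appendix F is now at most $4(1+\eta)^2\beta^2/L\le\eta^2/2$. So resets change the value of any policy by at most $\eta$.

The adversary's options do not depend on its past spending, so no tokens are needed. Appendix H applies with scalar promises and at most $L$ steps between resets. It takes time $\big((n|Y|)^LT/\eta\big)^{O(1)}$, and the memory is logarithmic in this quantity. Rounding as in Appendix I, $v=w-\eta$ is a valid certificate. It is at least the optimal value for radii $(1+\eta)b_t$, minus $3\eta$. ∎

## K Proof of Theorem 4

**Rounding.** Put $\Delta=B/\beta$. Apply Lemma 4 with $\eta/3$. Then move any point within $\eta\Delta/6$ of a clean observation onto that observation. Such a point is at least $\Delta/2$ from every other clean observation. So this second step multiplies distances to $o(S)$ by at most $1+\eta/3$.

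Since $(1+\eta/3)^2\le1+\eta$, Lemma 4 holds for the resulting set $Y$. Every nonzero perturbation into $Y$ now has norm at least $\eta\Delta/6$. An adversary of budget $B_2$ therefore perturbs at most $k=81\beta^2/\eta^2$ steps.

**Resets.** Let $p=\eta/(2\omega k+1)$. On heads, draw $s_{t+1}$ from $F_t(w_t)$, with each observation in the window replaced by a nearest clean one. For $t\le\omega$, let $w_t$ be the whole view and $F_t$ the exact unattacked posterior. On impossible windows $F_t$ is arbitrary.

We prove Lemma 5 for these dynamics. Fix a policy. Let $\Theta_t$ consist of the view and coins before step $t$, the state $s_t$, and the budget spent so far. In either dynamics the adversary faces a finite MDP with state $\Theta_t$. So it has a best response that depends only on $\Theta_t$. Run any such strategy in both dynamics. This gives two Markov chains, with kernels $\mathcal K_t,\mathcal K_t'$ and marginals $\mu_t,\mu_t'$. Markov kernels contract total variation, so
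$$\mathrm{TV}(\mu_t,\mu_t')\le\sum_{i<t}\mathrm{TV}(\mu_i\mathcal K_i,\mu_i\mathcal K_i').$$

Let $\nu_i$ be the probability, in the real dynamics, that some step of the window ending at time $i$ is perturbed. Then $\sum_i\nu_i\le\omega k$.

Condition on the coins before step $i$ and on all play before the window. Couple the real play with a play that is unattacked throughout the window. The two coincide except with overall probability $\nu_i$. In the unattacked play the spent budget is constant, and replacing $s_{i+1}$ by a draw from $F_i(w_i)$ changes the joint law by at most $1/T$. By the triangle inequality, this replacement changes the real joint law by at most $2\nu_i+1/T$.

The two kernels differ only when the fresh coin lands heads. Hence
$$\mathrm{TV}(\mu_t,\mu_t')\le p\sum_{i<t}(2\nu_i+1/T)\le p\,(2\omega k+1)=\eta .$$
Since $\sum_t\max r_t\le1$, the expected rewards differ by at most $\eta$. Applying this to a best response in each of the two dynamics proves Lemma 5.

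**Solving the game.** Appendix G is unchanged. In Appendix H, a root is now a pair $(t,w_t)$. It is determined by the previous root and the view since then. There are $n^{O(\omega)}$ roots, and $L=O(\omega\beta^2\eta^{-3}\log(T/\eta))$. Appendix I then gives an $\alpha$-optimal defense in the stated time. ∎
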